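# On the Number of Penalty Coefficients Needed to Match Pareto Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto optimization is known to outperform the penalty function method on minimum matroid optimization and minimum cost coverage when the penalty coefficient is fixed and large. This work asks how many different coefficients the penalty method needs in order to catch up. We study the (1+1) evolutionary algorithm with a linear penalty whose coefficient is chosen before each mutation, with full knowledge of the instance and the history.

On matroids with $n$ elements and rank $r$, $r$ suitable values improve on the running time bound of Pareto optimization. For $2\le r\le n^{1/6}$, every schedule with $r-1$ values is polynomially slower than Pareto optimization in the worst case.

On coverage problems with integer requirement $q$, the best approximation ratio that $s$ values guarantee in time polynomial in $n$, $q$ and the length of the weights is $\Theta(1+s(q^{1/s}-1))$. The constant in the lower bound depends on the degree of the polynomial. Hence $\Theta(\log q)$ values are necessary and sufficient for a logarithmic ratio.

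Finally, we give set cover instances that Pareto optimization solves exactly in $O(n^{1.01}\log n)$ expected time. On these, with overwhelming probability, every schedule stays a factor $\Omega(\log n)$ from the optimum for $\exp(n^{\Omega(1)})$ iterations, however many values it uses.

## 1 Introduction

A search heuristic for a constrained problem has to trade the objective $w$ against the constraint violation $u$. The *penalty function method* minimizes $w+\lambda u$ for a coefficient $\lambda$. *Pareto optimization* needs no coefficient, and keeps an archive of solutions that are mutually non-dominated with respect to $(w,u)$.

Qian *et al.* [2015] proved that Pareto optimization has better worst-case running time bounds on two problem classes, building on results for spanning trees [Neumann and Wegener, 2006; 2007] and set cover [Friedrich *et al.*, 2010]. Their penalty method uses one coefficient, so large that the violation always takes priority. In practice, the coefficient is tuned, increased over time [Joines and Houck, 1994], or adapted to the progress of the search [Ben Hadj-Alouane and Bean, 1997]. An archive can be viewed as serving all coefficients at once. It is thus natural to ask *how many coefficients the archive is worth*.

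Earlier analyses do not answer this question. Zhou and He [2007] compared different static coefficients, and Zheng [2024] compared multi-objective algorithms with static scalarizations and penalties on benchmark functions. Qian *et al.* [2024] extended the set cover lower bound to a population with a fixed fitness function. Crawford [2019] obtained a faster bicriteria guarantee for coverage, but still with an archive. We know of no running time lower bound that holds for all rules of changing the coefficient.

We call such a rule a *schedule*. It chooses one coefficient for the linear penalty before each mutation, and may use the instance and the whole history. It is *$s$-valued* if it uses at most $s$ distinct values in a run, with any number of switches among them. Let
$$\rho_s(q)=1+s\,(q^{1/s}-1).$$
Our results are as follows.

- On minimum matroid optimization, an $r$-valued schedule tuned to the instance finds an optimum in $O(n(r+\log n+\log w_{\max}))$ expected time (Theorem 1). This is a factor $r$ below the known bound for Pareto optimization. For $2\le r\le n^{1/6}$, there is an instance on which every $(r-1)$-valued schedule needs $\Omega(n^2/(r^2(r+\log n)))$ expected time (Theorem 2). Thus, for $r=n^{o(1)}$, losing one value raises the time on this instance from $n^{1+o(1)}$ to at least $n^{2-o(1)}$.

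- On integer-valued minimum cost coverage, an $s$-valued schedule that knows the optimal cost attains ratio $(1+\epsilon)\rho_s(q)$ (Theorem 3). For every $\kappa$, there are set cover instances on which no $s$-valued schedule beats $\Omega_\kappa(\rho_s(q))$ in time $n^\kappa$ (Theorem 4). Thus the best static coefficient guarantees $\Theta(q)$, two values guarantee $\Theta(\sqrt q)$, and a logarithmic ratio takes $\Theta(\log q)$ values.

- On a family of set cover instances, Pareto optimization finds the optimum in $O(n^{1.01}\log n)$ expected time. Every schedule needs $\exp(n^{\Omega(1)})$ time to achieve ratio $o(\log n)$ (Theorem 5). Thus enough coefficients reproduce the worst-case ratio of the archive, but no number of them reproduces its performance on every instance.

Some of the ideas come from other settings. The thresholds in Theorem 3 are those of the progressive greedy algorithm of Chakrabarti and Wirth [2016], who obtained a similar trade-off for the number of streaming passes. Their general lower bound rests on limited memory, and does not apply to a schedule that knows the instance. Crossing families of sets were used as a trap by Friedrich *et al.* [2010]. Duplicating elements to control a local search was used by Chen *et al.* [2025], who proved lower bounds for independent sets under adaptive *temperatures*. Wegener [2005] separated one temperature from many on spanning trees.

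Section 2 gives the preliminaries. Sections 3 and 4 treat the two problem classes, Section 5 treats schedules with arbitrarily many values, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Constrained Optimization

We identify $x\in\{0,1\}^n$ with a subset of $U=\{1,\dots,n\}$, whose members are *selected*. We write $\log$ for $\log_2$.

**Definition 1 (Minimum Cost Coverage)** *Given a monotone submodular $f:2^U\to\mathbb Z$ with $f(\emptyset)=0$, an integer $1\le q\le f(U)$, and positive integer weights $w_i\le w_{\max}$, minimize $w(x)=\sum_{i\in x}w_i$ subject to $f(x)\ge q$.*

We replace $f$ by $\min\{f,q\}$, which is again monotone and submodular. Let $u(x)=q-f(x)$ and $f(i\mid x)=f(x\cup\{i\})-f(x)$. A feasible solution is $\alpha$-approximate if its weight is at most $\alpha\cdot OPT$, where $OPT$ is the optimal weight.

In *minimum matroid optimization*, $f$ is the rank function of a matroid and $q=r$ is its rank. In *set cover*, each element of $U$ is a subset of a ground set of $q$ *points*, and $f$ counts the covered points. The same subset may occur several times.

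### 2.2 The Penalty Function Method with a Schedule

Let $h_\lambda(x)=w(x)+\lambda u(x)$. *Mutation* flips each bit independently with probability $1/n$.

**Algorithm 1 (The Penalty Function Method with a Schedule)**

```
1. Draw x_0 uniformly from {0,1}^n.
2. for t = 0, 1, 2, ...
3.     The schedule chooses a real number λ_t ≥ 0.
4.     Obtain y_t from x_t by mutation.
5.     If h_{λ_t}(y_t) ≤ h_{λ_t}(x_t), accept: x_{t+1} = y_t.
6.     Otherwise x_{t+1} = x_t.
```

**Definition 2 (Schedule)** *A schedule is any rule, possibly randomized, that chooses $\lambda_t$ from the instance and everything that happened before $y_t$ is drawn. It is $s$-valued if the sequence $\lambda_0,\lambda_1,\dots$ has at most $s$ distinct terms in every run.*

The values need not be fixed in advance. The order of steps 3 and 4 matters: a rule that saw the offspring first could accept or reject any trade-off at will, using only $\lambda=0$ and one huge value.

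### 2.3 The Pareto Optimization Method

A solution $x$ *weakly dominates* $y$ if $w(x)\le w(y)$ and $u(x)\le u(y)$. It *dominates* $y$ if one of these inequalities is also strict.

**Algorithm 2 (The Pareto Optimization Method)**

```
1. Let the archive P consist of one uniformly random solution.
2. repeat
3.     Obtain y by mutating a uniformly random member of P.
4.     If no member of P dominates y, delete the members
       that y weakly dominates, and insert y.
```

The archive has at most $q+1$ members. Qian *et al.* [2015, Theorems 1 and 3] proved two expected time bounds for this algorithm.

- It solves minimum matroid optimization in $O(rn(r+\log n+\log w_{\max}))$ time.
- It finds an $H_q$-approximate cover in $O(Nn(N+\log n+\log w_{\max}))$ time. Here $H_q$ is the $q$-th harmonic number, and $N\le q$ is the number of values of $f$ below $q$.

The proof of the second bound also shows that $0^n$ enters the archive in $O(Nn(\log n+\log w_{\max}))$ expected time.

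### 2.4 Running Time Analysis

The running time is the number of iterations until the current solution, or a member of the archive, is a desired solution. Probabilities concerning iteration $t$ are conditional on the history, including $\lambda_t$. A mutation flips a prescribed bit and no other with probability at least $1/(en)$.

In iteration $t$, an unselected element is *profitable* if adding it alone would be accepted. A selected element is *removable* if deleting it alone would be accepted. Let $\pi_t$ be the number of profitable elements divided by $n$.

## 3 On Minimum Matroid Optimization

We first show that one coefficient for each weight in an optimal basis is enough.

**Theorem 1** *Suppose that an optimal basis has $s\le r$ distinct weights. Then some $s$-valued schedule, which depends on these weights, finds an optimal solution in $O(n(r+\log n+\log w_{\max}))$ expected time.*

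The proof first reaches a solution that is as good as $0^n$, and then follows the greedy algorithm. Lemma 2 handles the first phase for all coverage instances, using the following drift theorem.

**Lemma 1 (Multiplicative Drift)** *[Doerr et al., 2012] Let $X_t$ take values in a finite subset of $\{0\}\cup[\eta,\infty)$, where $\eta>0$. Suppose that $\mathbb E[X_t-X_{t+1}\mid X_t]\ge\delta X_t$ for some $\delta>0$. Then, from $X_0>0$, the expected time to reach $0$ is at most $(1+\ln(X_0/\eta))/\delta$.*

**Lemma 2** *Fix $\lambda\ge0$ and $0<\eta\le1$. With the constant coefficient $\lambda$, Algorithm 1 reaches $h_\lambda(x)\le\lambda q+\eta$ in expected time at most $en(1+\ln(nw_{\max}/\eta))$.*

**Proof.** Let $X=h_\lambda(x)-\lambda q=w(x)-\lambda f(x)$ if this exceeds $\eta$, and let $X=0$ otherwise. Then $X\le nw_{\max}$, and $X$ never increases.

Deleting $i\in x$ lowers $h_\lambda$ by $d_i=w_i-\lambda(f(x)-f(x\setminus\{i\}))$. Submodularity gives $\sum_{i\in x}(f(x)-f(x\setminus\{i\}))\le f(x)$. So $\sum_{i\in x}d_i\ge X$ whenever $X>0$. The expected decrease of $X$ is therefore at least
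$$\frac1{en}\sum_{i:\,d_i>0}\min\{d_i,X\}\ge\frac X{en},$$
and Lemma 1 applies. □

**Proof of Theorem 1.** Let $c_1\le\dots\le c_r$ be the weights of an optimal basis, and let $W_j=c_1+\dots+c_j$. By the correctness of the greedy algorithm [Edmonds, 1971], $W_j$ is the least weight of a set of rank $j$. Call a set of rank $j$ and weight $W_j$ *$j$-optimal*. For $j<r$, every $j$-optimal set becomes $(j+1)$-optimal by adding some element [Qian *et al.*, 2015, proof of Theorem 1].

Let $x$ be $j$-optimal with $j<r$, and let $\lambda=c_{j+1}+1/(r+1)$. We claim that every $y$ with $h_\lambda(y)\le h_\lambda(x)$ is $k$-optimal for some $k\ge j$.

Let $k$ be the rank of $y$. Since the $c_i$ are sorted, $W_k-W_j\ge c_{j+1}(k-j)$, whether or not $k\ge j$. Hence the integer
$$\Delta=w(y)-W_j-c_{j+1}(k-j)$$
satisfies $\Delta\ge w(y)-W_k\ge0$. Moreover,
$$0\ge h_\lambda(y)-h_\lambda(x)=\Delta-\frac{k-j}{r+1}.$$
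Thus $k\ge j$ and $\Delta<1$. So $\Delta=0$ and $w(y)=W_k$, which proves the claim.

The schedule starts with $\lambda=c_1+1/(r+1)$ and keeps it until $h_\lambda(x)\le\lambda r=h_\lambda(0^n)$. Values of $h_\lambda$ are multiples of $1/(r+1)$. By Lemma 2 with $\eta=1/(2r+2)$, this phase takes $O(n(\log n+\log w_{\max}))$ expected time. By the claim applied to $0^n$, the solution is then $j$-optimal for some $j$.

From then on, the schedule uses $c_{j+1}+1/(r+1)$ at a $j$-optimal solution. By the claim, the solution stays optimal for its rank, and the rank never falls. The greedy addition lowers $h_\lambda$ by $1/(r+1)$, so it is accepted. Rank $r$ is therefore reached within $enr$ further iterations in expectation. □

The next example shows that no value can be spared.

**Example 1** *Let $2\le r\le n^{1/6}$ and $A=2rn$. Split $U$ into $r$ classes whose sizes differ by at most one. The rank of $x$ is the number of classes it meets. Class $\ell$ has one* light *element of weight $A+2\ell-1$. Its other elements are* heavy *and have weight $A+2\ell$.*

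The unique optimum consists of the light elements. By the choice of $A$, a solution with more elements always has larger weight.

**Theorem 2** *On Example 1, every $(r-1)$-valued schedule has expected running time $\Omega\big(n^2/(r^2(r+\log n))\big)$.*

Pareto optimization needs only $O(rn(r+\log n))$ time here, which is smaller by a factor $\Omega(n^{1/6})$.

The idea is that a light element can compete with its many heavy rivals only when the coefficient lies between their weights. Otherwise it can enter mainly by being flipped together with another element. Lemma 3 controls such events.

In a set cover instance, copies of the same subset have the same *type*. Let $K$ be the number of types. Example 1 is a set cover instance with $K=r$. A type is *present* if one of its copies is selected. Iteration $t$ is a *gain* if some type is present in $x_{t+1}$ but not in $x_t$.

**Lemma 3** *For every schedule on a set cover instance, the following hold.*

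1. *If $x_{t+1}\ne x_t$, then a selected or profitable element was flipped. Such a flip has probability at most $|x_t|/n+\pi_t$.*
2. *Iteration $t$ is a gain with probability at least $\pi_t/e$. If it is not a gain, then $w(x_{t+1})\le w(x_t)$.*
3. *Given the earlier history, the number of gains in $T$ consecutive iterations is stochastically dominated by $K+\mathrm{Bin}(KT,1/n)$.*

**Proof.** (1) Suppose that the mutation only adds a nonempty set $Q$ of unprofitable elements. By submodularity, $h_{\lambda_t}$ rises by at least $\sum_{i\in Q}(w_i-\lambda_t f(i\mid x_t))>0$, so the offspring is rejected. The probability estimate is a union bound.

(2) A profitable element covers a new point, so its type is absent, and adding it alone is a gain. Without a gain, $u$ does not fall, so $w$ cannot rise.

(3) Before each iteration, mark one selected copy of every present type. A type disappears only if its marked copy is flipped. The number of gains is at most $K$ plus the number of disappearances. □

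**Proof of Theorem 2.** We divide the run at $t_0=\lfloor\frac12n\ln n\rfloor$.

*Phase 1.* Let $G_t$ be the event that every class has a heavy element that is selected in $x_0$ and not flipped before iteration $t$. For $t=t_0$, each heavy element has this property independently with probability $\Omega(n^{-1/2})$. Hence
$$\Pr(G_{t_0})\ge1-r\exp(-\Omega(\sqrt n/r))=1-o(1).$$
On this event, none of $x_0,\dots,x_{t_0}$ is optimal.

Put $\theta=1-1/(en)$. On $G_{t+1}$, both $x_t$ and $y_t$ are feasible, so $|x_{t+1}|\le|x_t|$. On $G_t$, at least $|x_t|-r$ elements are removable. Therefore
$$\mathbb E[(|x_t|-r)\mathbf 1_{G_t}]\le n\theta^t .$$

Let $p_t$ be the probability that $G_t$ holds and a given light element is selected in $x_t$. On $G_t$, this element is removable if selected, and no element is profitable. Lemma 3(1) gives $p_{t+1}\le\theta p_t+(n\theta^t+r)/n^2$. It follows that
$$p_{t_0}\le\theta^{t_0}+t_0\theta^{t_0-1}/n+er/n=O(n^{-1/(2e)}\log n).$$
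Note that $1/(2e)>0.18>1/6$. By a union bound and Markov's inequality, with probability $1-o(1)$, the solution $x_{t_0}$ has no light element and $|x_{t_0}|\le n^{0.82}$. We condition on such a history.

*Phase 2.* Consider the next $T\le n^2$ iterations, and put $\Gamma=r+rT/n$. By Lemma 3, the expected number of gains is at most $\Gamma$, and $\sum_t\mathbb E\pi_t\le e\Gamma$.

The size $|x_t|$ can rise only in a gain. A mutation flips more than $\ln n$ bits with probability $n^{-\omega(1)}$. So the expected total rise of $|x_t|$ is at most $\Gamma\ln n+o(1)$. On the other hand, $|x_t|$ falls with probability at least $(|x_t|-r)/(en)$. The total fall is at most $|x_{t_0}|$ plus the total rise, which gives
$$\sum_t\mathbb E|x_t|=O(n^{1.82}+n\Gamma\log n).$$

Say that $\lambda$ *serves* class $\ell$ if $A+2\ell-1\le\lambda<A+2\ell$. If $\lambda_t$ does not serve class $\ell$, then its light element is added in iteration $t$ with probability at most
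$$(|x_t|/n+2r\pi_t)/n.$$
If the light element is unprofitable, this follows from Lemma 3(1) and the independence of the flips. If it is profitable, then the class is absent and $\lambda_t\ge A+2\ell$. The whole class is then profitable, so $\pi_t\ge1/(2r)$, and the bound is at least $1/n$.

Sum over $t$ and over the $r$ classes. The probability that some light element is added in an iteration that does not serve its class is at most
$$O\big(rn^{-0.18}+r\Gamma(r+\log n)/n\big)=o(1)+O\big(r^2(r+\log n)T/n^2\big).$$
This is below $1/2$ when $T$ is a small constant multiple of $n^2/(r^2(r+\log n))$. An $(r-1)$-valued schedule leaves some class unserved throughout. So, with constant probability, the light element of that class is missing during all of Phase 2. □

Rejected offspring do not count as found in Theorem 2. If they are counted, the bound holds for $r-2$ values. Two light elements are then missing, and an offspring contains both with probability at most $1/n^2$.

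## 4 On Minimum Cost Coverage

For coverage, the number of values determines the approximation ratio.

**Theorem 3** *Let $s\ge1$ and $0<\epsilon\le1$. There is a nondecreasing $s$-valued schedule, with values determined by $s,\epsilon,q$ and $OPT$, that finds a $(1+\epsilon)\rho_s(q)$-approximate solution in expected time*
$$O\big(n\log(nw_{\max}/\epsilon)+n\rho_s(q)/\epsilon\big).$$

We always have $\rho_s(q)\le q$. For $s\ge\ln q$, we have $\rho_s(q)\le1+\ln q+(\ln q)^2/s$. This approaches the classical $1+\ln q$ guarantee of the greedy algorithm [Wolsey, 1982].

**Proof.** Let $\beta=(1+\epsilon/2)OPT$. For $1\le j\le s$, let $v_j=q^{1-j/s}$ and $\Lambda_j=\beta/v_j$. First use $\Lambda_1$ until $h_{\Lambda_1}(x)\le\Lambda_1q+\epsilon/2$. Lemma 2 bounds the time for this. Then, for $j=1,\dots,s$, use $\Lambda_j$ until $u(x)<v_j$. Since $v_s=1$, the final solution is feasible.

Follow the penalized value of the current solution under the current coefficient. It rises only when the coefficient changes. The change from $\Lambda_j$ to $\Lambda_{j+1}$ adds at most $(\Lambda_{j+1}-\Lambda_j)v_j=\beta(q^{1/s}-1)$. Its value after the first phase, plus all later rises, is therefore at most
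$$M=\beta q^{1/s}+\epsilon/2+(s-1)\beta(q^{1/s}-1)=\beta\rho_s(q)+\epsilon/2.$$
Since $OPT\ge1$, the final weight is at most $M\le(1+\epsilon)\rho_s(q)\,OPT$.

Let $x^*$ be optimal. While $\Lambda_j$ is used and $u(x)\ge v_j$, submodularity gives
$$\sum_{i\in x^*\setminus x}\big(\Lambda_jf(i\mid x)-w_i\big)\ge\Lambda_ju(x)-OPT\ge\epsilon\,OPT/2.$$
Each positive term is the improvement made by an accepted single addition. So every iteration after the first phase lowers the penalized value by at least $\epsilon\,OPT/(2en)$ in expectation. The total decrease is at most $M$ in every run. Hence the expected number of these iterations is at most $2enM/(\epsilon\,OPT)=O(n\rho_s(q)/\epsilon)$. □

Our main theorem says that knowing the whole instance, adapting to the run, and lowering the coefficient again improve this ratio by at most a constant factor. It also covers rejected offspring.

**Theorem 4** *(a) For every $\kappa\ge1$ there is $\gamma>0$ with the following property. For all sufficiently large $q$ and all $s\ge1$, there is a set cover instance with $q$ points, $n\in[q,q^{200}]$ sets and $w_{\max}\le n$, on which every $s$-valued schedule, with probability at least $1-n^{-\kappa}$, evaluates no $\gamma\rho_s(q)$-approximate solution in its first $n^\kappa$ iterations.*

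*(b) For every $0<\epsilon<1$ there is $\gamma>0$ such that the same holds with ratio $\gamma\rho_s(q^{1-\epsilon})$, and with $\exp(n^{\epsilon/1600})$ in place of $n^\kappa$ in both the time and the probability.*

If $s=(\ln q)/z$, then $\rho_s(q)=1+\frac{e^z-1}{z}\ln q$. An $O(\log q)$ guarantee in polynomial time therefore forces $z=O(1)$, that is, $s=\Omega(\log q)$.

The hard instance has layers of geometrically increasing size. Each layer can be covered by cheap sets or by expensive sets, and all layers can be covered together by the *rows*, which belong to the optimum. The multiplicities make expensive sets arrive faster than cheap sets, and cheap sets faster than rows. A layer gets its cheap cover only if some coefficient falls into a window belonging to that layer. The rows never accumulate, because whenever a row is profitable, so is a much more frequent set. We have not optimized the exponents.

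**Example 2** *Let $L$ be a sufficiently large integer, let $0\le k\le L$ be an integer, and let $m$ be a power of two with $8\le m\le2^{L/4}$. Put*
$$\nu=2^L,\qquad n=\nu^{200},\qquad R=2^k,\qquad S=\nu m^3,\qquad g=8+2\min\{k,\log m\}.$$
*Let $q$ be an integer with $(3g+3)S\le q\le\nu^2$. Write $[j]=\{1,\dots,j\}$. The $q$ points form three disjoint parts:*

- *the* layers *$V_\ell=[m]^3\times[2^{\ell-1}]$ for $1\le\ell\le L$, regarded as disjoint, with sizes $N_\ell=2^{\ell-1}m^3$ summing to less than $S$;*
- *a set $V_0$ of $gS$ points, split into $m$ equal pieces;*
- *the set $V_*$ of the remaining points, so that $|V_*|\ge2(g+1)S$.*

*The sets are as follows, where $j\in[m]$ and $\ell\in[L]$.*

| Set | Points covered | Weight | Copies |
|---|---|---|---|
| row $j$ | piece $j$ of $V_0$, and all layer points with first coordinate $j$ | $g$ | $1$ |
| cheap set $(\ell,j)$ | points of $V_\ell$ with second coordinate $j$ | $1$ | $\nu^3$ |
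| expensive set $(\ell,j)$ | points of $V_\ell$ with third coordinate $j$ | $R$ | see below |
| anchor | $V_0\cup V_*$ | $2gm$ | $\nu^3$ |

*All remaining positions among the $n$ are shared as evenly as possible by the expensive sets.*

The anchor is what will allow Pareto optimization to succeed in Section 5. All estimates below hold for $L$ larger than an absolute constant.

There are $K=2Lm+m+1\le\nu^{1/3}$ types. At most $\nu^4$ elements are not expensive, and each expensive type has at least $n/K$ copies.

For a solution, let $p$ be its number of rows. Let $a_\ell$ and $b_\ell$ be the numbers of cheap and expensive types of layer $\ell$ that are present. The number of uncovered points of $V_\ell$ is
$$N_\ell(1-p/m)(1-a_\ell/m)(1-b_\ell/m).$$
Hence a solution is feasible exactly when it contains the anchor and either $p=m$, or every layer has $a_\ell=m$ or $b_\ell=m$. Since $g\le8+L/2\le L$, the anchor together with all rows is optimal, and $OPT=3gm$.

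For a coefficient $\lambda$, put $\mu_\ell=\lambda N_\ell/m$. We say that $\lambda$ *serves* layer $\ell$ if $1\le\mu_\ell<4R$. One value serves at most $k+2$ layers.

**Proposition 1** *Run any schedule on Example 2 for at most $n^{m/3200}$ iterations. Let $L'$ be the number of layers served by none of the coefficients used. With probability at least $1-n^{-m/3200}$, every feasible solution evaluated has weight at least*
$$\frac{\max\{L,\,RL'\}}{3g}\cdot OPT .$$

We prove this through three lemmas. Let $Z_0$ be the set of rows, and let $Z_\ell$ be the set of all copies of cheap sets of layer $\ell$. Call $Z_0,\dots,Z_L$ the *groups*. Each has at most $\nu^4$ elements. An iteration is *adverse* for a group if all its selected members are removable and none of its unselected members is profitable.

Lemma 4 shows that, in the situations we need, an iteration is adverse unless many elements are profitable. Lemma 5 shows that many elements are rarely profitable. Lemma 6 shows that a group cannot accumulate when almost all iterations are adverse for it.

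**Lemma 4** *Consider iteration $t$, with $p$ and $a_\ell$ referring to $x_t$.*

1. *Suppose that all expensive types are present, or that $p\le m/2$. If the iteration is not adverse for $Z_0$, then $\pi_t\ge\nu^3/n$.*
2. *Let $\ell\ge1$. Suppose that all expensive types are present, or that $p,a_\ell\le m/2$ and $\lambda_t$ does not serve $\ell$. If the iteration is not adverse for $Z_\ell$, then $\pi_t\ge1/K$.*

**Proof.** Write $\lambda=\lambda_t$. An absent cheap type of layer $\ell$ is profitable exactly when $\mu_\ell(1-p/m)(1-b_\ell/m)\ge1$. An absent expensive type is profitable exactly when $\mu_\ell(1-p/m)(1-a_\ell/m)\ge R$.

(1) Let $D$ count the points outside $V_*$ that are not covered by selected sets other than rows. The rows are disjoint, and each contains exactly $D/m$ of these points. Since the iteration is not adverse, $\lambda D/m\ge g$. It suffices to find a profitable type other than a row, because such a type has at least $\nu^3$ copies.

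Suppose that the anchor is absent. Since $D\le(g+1)S$, we get $\lambda|V_*|\ge2\lambda D\ge2gm$. So the anchor is profitable.

Suppose that the anchor is present. Since $D>0$, some expensive type is absent, and so $p\le m/2$. Put $\alpha_\ell=1-a_\ell/m$ and $\beta_\ell=1-b_\ell/m$. Then
$$\lambda D/m=\sum_\ell\mu_\ell\alpha_\ell\beta_\ell.$$
Assume that no cheap or expensive set is profitable. Every layer with a nonzero term then has $\mu_\ell\beta_\ell<2$ and $\mu_\ell\alpha_\ell<2R$. It also has $\beta_\ell\ge1/m$, and hence $\mu_\ell<2m$. Its term is at most $\min\{\mu_\ell,\,2,\,4R/\mu_\ell\}$.

The numbers $\mu_\ell$ double from layer to layer. So the layers with $\mu_\ell<2$ contribute less than $4$ in total, and so do those with $\mu_\ell\ge2R$. At most $\min\{k,\log m\}$ further layers contribute, each at most $2$. Thus $\lambda D/m<g$, a contradiction.

(2) If $\mu_\ell<1$ or $b_\ell=m$, the iteration is adverse for $Z_\ell$. Otherwise the hypothesis gives $\mu_\ell\ge4R$ and $p,a_\ell\le m/2$. An absent expensive type of layer $\ell$ is then profitable, and it has at least $n/K$ copies. □

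Put $J=\lceil\frac14\ln n\rceil$ and $t_0=2Jn$. A *window* is a sequence of $Jn$ consecutive iterations.

**Lemma 5** *Let $T\ge t_0$. With probability at least $1-Te^{-\Omega(\nu)}$, all of the following hold.*

1. *Every expensive type has a copy that is selected in $x_0$ and not flipped before iteration $t_0$.*
2. *Every window that starts by time $T$ has at most $2\nu$ gains and satisfies $\sum_t\pi_t\le17\nu$.*
3. *$|x_t|\le2n/\nu^{10}$ for $Jn\le t\le T$.*

**Proof.** (1) Each copy has the required property independently with probability $\frac12(1-1/n)^{t_0}=\Omega(n^{-1/2})$. So (1) fails with probability at most $K\exp(-\Omega(\sqrt n/K))$.

(2) Fix a window. We have $KJ\le\sqrt\nu$. By Lemma 3(3) and a Chernoff bound, the window has at most $2\nu$ gains, except with probability $2^{-\nu}$.

Let $I_t$ indicate a gain. By Lemma 3(2), $\mathbb E[2^{-I_t}]\le e^{-\pi_t/(2e)}$. So the partial products of $2^{-I_t}e^{\pi_t/(2e)}$ form a supermartingale. By Markov's inequality,
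$$\Pr\Big(\sum I_t\le2\nu,\ \sum\pi_t>17\nu\Big)\le4^\nu e^{-17\nu/(2e)}\le e^{-\nu}.$$
Now take a union bound over the windows.

(3) Let $X_t$ be the number of selected expensive copies. Divide time into blocks of $n$ iterations. By Lemma 3(2), $X_t$ can rise only in a gain, or in an iteration that flips an element that is not expensive.

Except with probability $e^{-\Omega(\nu)}$, a given block has at most $2\nu$ gains, at most $6\nu^4$ flips of elements that are not expensive, and no mutation flipping more than $\nu$ bits. The last two statements follow from a Chernoff bound and from the bound $n/\nu!$, respectively. The total rise of $X_t$ in the block is then at most $\nu^6$.

Let $Y$ be the value of $X_t$ at the start of the block, and suppose that $Y\ge\sqrt n$. At least $X_t-K$ expensive copies are removable. So, whenever $X_t>0.8Y$, it falls with probability at least $0.29Y/n$.

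Compare these iterations with independent trials and apply a Chernoff bound. Except with probability $e^{-\Omega(Y)}$, either $X_t\le0.8Y$ at some time in the block, or at least $Y/4$ iterations lower $X_t$. In both cases, the value at the end of the block is at most $0.8Y+\nu^6\le e^{-1/5}Y$. If instead $Y<\sqrt n$, the value at the end is at most $2\sqrt n$.

By induction, $X_{jn}\le\max\{ne^{-j/5},2\sqrt n\}$. For $j\ge J$ this is at most $n^{0.95}=n/\nu^{10}$. Adding $\nu^6$ for the rise within a block, and $\nu^4$ for the other elements, proves (3). □

For a group $Z$, define
$$\sigma_t^Z=\begin{cases}|x_t|/n+\pi_t&\text{if iteration $t$ is adverse for }Z,\\ 1&\text{otherwise.}\end{cases}$$

**Lemma 6** *Fix a group $Z$ and a time $t\ge Jn$. The probability that both*
$$\sum_{t'=t-Jn}^{t-1}\sigma_{t'}^Z\le\frac{2n}{\nu|Z|}\tag{1}$$
*and $|x_t\cap Z|\ge m/2$ hold is at most $56\,\nu^{-m/4}$.*

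**Proof.** Put $j=m/4$. If $|x_t\cap Z|\ge m/2$, then either at least $j$ members of $Z$ were added during the window, or some $j$ members stayed selected throughout it.

Let $A_{t'}$ be the number of members of $Z$ added in iteration $t'$. It is at most the number of flipped unselected members of $Z$. In an adverse iteration, Lemma 3(1) shows that $A_{t'}>0$ also requires flipping a selected or profitable element. No such element is an unselected member of $Z$, so these two sets of flips are independent. In every iteration, therefore,
$$\mathbb E[\nu^{A_{t'}}]\le1+\sigma_{t'}^Z\Big(\big(1+\tfrac{\nu-1}{n}\big)^{|Z|}-1\Big)\le\exp\big(2\nu|Z|\sigma_{t'}^Z/n\big).$$
The partial products of $\nu^{A_{t'}}\exp(-2\nu|Z|\sigma_{t'}^Z/n)$ thus form a supermartingale. By Markov's inequality, Eq. (1) and $\sum A_{t'}\ge j$ hold together with probability at most $e^4\nu^{-j}$.

Eq. (1) also implies that at least $Jn/2$ iterations of the window are adverse. Fix $j$ members of $Z$. In each adverse iteration in which all of them are selected, one is deleted with probability at least $j/(en)$. So the probability that Eq. (1) holds and all of them stay selected is at most
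$$e^{-jJ/(2e)}\le n^{-j/(8e)}\le\nu^{-9j}.$$
There are at most $\nu^{4j}$ choices of these members. The total probability is at most $(e^4+1)\nu^{-j}$. □

**Proof of Proposition 1.** Let $T=\lfloor n^{m/3200}\rfloor\le\nu^{m/16}$. We assume three things:

- the conclusions of Lemma 5, for the horizon $\max\{T,t_0\}$;
- that the event in Lemma 6 occurs for no group and no time $t_0\le t\le T$;
- that each of the first $T$ mutations flips fewer than $m/2$ elements that are not expensive.

These assumptions fail with total probability at most
$$\max\{T,t_0\}\,e^{-\Omega(\nu)}+56(L+1)T\nu^{-m/4}+T(\nu^4/n)^{m/2}\le\nu^{-m/16}=n^{-m/3200},$$
where we used $8\le m\le\nu^{1/4}$.

We show by induction that the following holds for $t_0\le t\le T$:

> $|x_t\cap Z_0|<m/2$, and $|x_t\cap Z_\ell|<m/2$ for every layer $\ell$ served by none of $\lambda_0,\dots,\lambda_{t-1}$.

Let $Z$ be one of the groups in this statement, and consider the window $t-Jn\le t'<t$. If $t'<t_0$, all expensive types are present by Lemma 5(1). If $t'\ge t_0$, the induction hypothesis supplies the other alternative in Lemma 4. So Lemma 4 applies throughout the window.

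By Lemma 5(2), the number of iterations that are not adverse is at most $17n/\nu^2$ for $Z=Z_0$, and at most $17\nu K$ for $Z=Z_\ell$. Both bounds are at most $n/(\nu|Z|)$, since $|Z_0|=m$ and $|Z_\ell|\le\nu^4$.

By Lemma 5(2) and (3), the adverse iterations contribute at most
$$2Jn/\nu^{10}+17\nu\le n/\nu^5\le n/(\nu|Z|)$$
to the sum in Eq. (1). Hence Eq. (1) holds. Since the event in Lemma 6 does not occur, $|x_t\cap Z|<m/2$. This completes the induction.

The solution $x_0$ and all offspring $y_t$ with $t<t_0$ contain every expensive type. So they have weight at least $LRm$.

A later offspring has fewer than $m$ rows, and fewer than $m$ cheap copies in every unserved layer. If it is feasible, it pays at least $m$ in every layer, and at least $Rm$ in every unserved layer. Dividing by $OPT=3gm$ completes the proof. □

**Proof of Theorem 4.** We first choose $k$ in terms of $L$ and $s$.

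If $s>L/3$, take $k=0$. Proposition 1 gives a ratio of at least $L/24$. Since $q\le4^L$, we have $\rho_s(q^{1-\epsilon})\le\rho_s(q)=O(L)$, which suffices for both parts.

If $s\le L/3$, take $k=\lfloor L/s\rfloor-3$. Then $L'\ge L-s(k+2)\ge s$ and $2^k\ge2^{L/s}/16$. The ratio is at least
$$s\,2^k/(3g).\tag{2}$$

(a) Let $m$ be the least power of two with $m\ge3200\kappa$. Put $C=(27+6\log m)m^3$ and $L=\lfloor\log(q/C)\rfloor$. These parameters are admissible for large $q$. We have $g=O_\kappa(1)$ and $2^L\ge q/(2C)$. So Eq. (2) is $\Omega_\kappa(sq^{1/s})$, and $sq^{1/s}\ge\rho_s(q)$.

(b) Put $L=\lfloor(\log q)/(1+\epsilon/2)\rfloor$ and $m=2^{\lfloor\epsilon L/8\rfloor}$. For large $q$ these parameters are admissible, because $(3g+3)m^3\le2^{\epsilon L/2}$. We have $g\le8+2k=O_\epsilon(2^{\epsilon k/2})$ and $q^{1-\epsilon}\le2\cdot2^{(1-\epsilon/2)L}$. So Eq. (2) is $\Omega_\epsilon(sq^{(1-\epsilon)/s})$, which is $\Omega_\epsilon(\rho_s(q^{1-\epsilon}))$. Finally, $m\ge n^{\epsilon/1600}/2$ gives $n^{m/3200}\ge\exp(n^{\epsilon/1600})$ for large $n$. □

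## 5 Pareto Optimization vs. Arbitrary Schedules

Theorem 3 shows that logarithmically many values match the worst-case ratio of Pareto optimization up to a constant. One might expect an unrestricted schedule to do as well as the archive on every instance. This is false.

**Theorem 5** *For infinitely many $n$, there is a set cover instance with $n$ sets and $w_{\max}\le n$ such that:*

1. *Pareto optimization finds an optimal solution in $O(n^{1.01}\log n)$ expected time.*
2. *Every schedule, with probability at least $1-\exp(-n^{1/800})$, evaluates no feasible solution of weight below $\frac{\log n}{4800}\cdot OPT$ in its first $\exp(n^{1/800})$ iterations.*

By a union bound, polynomially many restarts do not help. The reason for the gap is the anchor. A coefficient large enough to make a row profitable also makes the anchor profitable, and selecting the anchor removes most of the value of the rows. The archive instead retains the solutions consisting only of rows, since all of them are lighter than the anchor.

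**Proposition 2** *On every instance of Example 2, Pareto optimization finds an optimal solution in $O(qn\log n)$ expected time.*

**Proof.** By the result quoted in Section 2.3, $0^n$ enters the archive in $O(qn\log n)$ expected time.

The rows are disjoint and have equal size. Each covers more than $S/m$ points per unit of weight. Every cheap or expensive set covers at most $S/(2m)$ points per unit of weight. The anchor weighs more than all rows together. Consequently, a solution that weakly dominates a set of $j$ rows is itself a set of $j$ rows. Such a solution is always inserted when generated, and afterwards the archive always contains one.

From a set of $j<m$ rows in the archive, a set of $j+1$ rows is generated with probability at least $(m-j)/(en(q+1))$ per iteration. All rows are therefore collected in $O(qn\log m)$ expected time. Adding an anchor takes another $O(qn)$ expected iterations and produces an optimal solution, which is inserted. □

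**Proof of Theorem 5.** Take Example 2 with $k=0$, $m=2^{\lfloor L/4\rfloor}$ and $q=4^L=n^{0.01}$. Part (1) is Proposition 2. For part (2), we have $g=8$, so Proposition 1 gives the ratio $L/24=(\log n)/4800$ for every schedule. Since $m\ge n^{1/800}/2$, we have $n^{m/3200}\ge\exp(n^{1/800})$ for large $n$. □

## 6 Conclusion

We have measured the archive of Pareto optimization by the number of penalty coefficients needed to replace it. On matroids of rank $2\le r\le n^{1/6}$, matching its running time bound takes exactly $r$ values in the worst case. On integer-valued coverage, $s$ values guarantee ratio $\Theta(\rho_s(q))$ in polynomial time, so a logarithmic guarantee takes $\Theta(\log q)$ values. On some set cover instances, no number of values is enough.

The upper bounds use coefficients tuned to the instance, and the lower bounds allow such tuning. The results concern a single current solution and a linear penalty with one coefficient, chosen before each mutation. Nonlinear penalties, separate multipliers for individual constraints, and populations are not covered by the lower bounds.

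## References

[Ben Hadj-Alouane and Bean, 1997] A. Ben Hadj-Alouane and J. C. Bean. A genetic algorithm for the multiple-choice integer program. *Operations Research*, 45(1):92–101, 1997.

[Chakrabarti and Wirth, 2016] A. Chakrabarti and A. Wirth. Incidence geometries and the pass complexity of semi-streaming set cover. In *Proceedings of SODA*, 2016. arXiv:1507.04645.

[Chen *et al.*, 2025] Z. Chen, D. Mikulincer, D. Reichman, and A. S. Wein. Time lower bounds for the Metropolis process and simulated annealing. In *Proceedings of APPROX/RANDOM*, 2025. arXiv:2312.13554.

[Crawford, 2019] V. G. Crawford. An efficient evolutionary algorithm for minimum cost submodular cover. In *Proceedings of IJCAI*, 2019. arXiv:1908.01029.

[Doerr *et al.*, 2012] B. Doerr, D. Johannsen, and C. Winzen. Multiplicative drift analysis. *Algorithmica*, 64(4):673–697, 2012.

[Edmonds, 1971] J. Edmonds. Matroids and the greedy algorithm. *Mathematical Programming*, 1(1):127–136, 1971.

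[Friedrich *et al.*, 2010] T. Friedrich, J. He, N. Hebbinghaus, F. Neumann, and C. Witt. Approximating covering problems by randomized search heuristics using multi-objective models. *Evolutionary Computation*, 18(4):617–633, 2010.

[Joines and Houck, 1994] J. A. Joines and C. R. Houck. On the use of non-stationary penalty functions to solve nonlinear constrained optimization problems with GA's. In *Proceedings of the First IEEE Conference on Evolutionary Computation*, pages 579–584, 1994.

[Neumann and Wegener, 2006] F. Neumann and I. Wegener. Minimum spanning trees made easier via multi-objective optimization. *Natural Computing*, 5(3):305–319, 2006.

[Neumann and Wegener, 2007] F. Neumann and I. Wegener. Randomized local search, evolutionary algorithms, and the minimum spanning tree problem. *Theoretical Computer Science*, 378(1):32–40, 2007.

[Qian *et al.*, 2015] C. Qian, Y. Yu, and Z.-H. Zhou. On constrained Boolean Pareto optimization. In *Proceedings of IJCAI*, pages 389–395, 2015.

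[Qian *et al.*, 2024] C. Qian, K. Xue, and R.-J. Wang. Quality-diversity algorithms can provably be helpful for optimization. In *Proceedings of IJCAI*, 2024. arXiv:2401.10539.

[Wegener, 2005] I. Wegener. Simulated annealing beats Metropolis in combinatorial optimization. In *Proceedings of ICALP*, 2005.

[Wolsey, 1982] L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2(4):385–393, 1982.

[Zheng, 2024] W. Zheng. Proven advantage of multiobjective evolutionary algorithms for problems with different degrees of conflict. arXiv:2408.04207, 2024.

[Zhou and He, 2007] Y. Zhou and J. He. A runtime analysis of evolutionary algorithms for constrained optimization problems. *IEEE Transactions on Evolutionary Computation*, 11(5):608–619, 2007.
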